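# Optimal Parallel Set Operations on B-Trees in the Fork-Join I/O Model

Claude

*Autonomous unpublished manuscript*

## Abstract

B-trees are the standard way to store ordered sets when block transfers dominate the cost. Goodrich, Gu, Kitagawa, and Sun introduced the Fork-Join I/O Model to study parallel algorithms on them. For two B-trees of sizes $m\le n$ and block size $B$, they compute union, intersection, and difference in $O(m\log_B(n/m))$ I/O work and $O(\log_B m\cdot\log_2\log_B n+\log_B n)$ I/O span. They left open whether the span can be reduced to $O(\log_B n)$ and the work to $O(\frac mB\log_B(n/m))$.

This paper answers both questions. We give a deterministic algorithm for all three operations with $O(\log_B n)$ I/O span and $O(\min\{\lceil n/B\rceil,\ m\log_B(n/m)\})$ I/O work. Both bounds are worst-case optimal for algorithms that access ordinary B-trees by following pointers, even with randomization. In particular, the proposed work bound cannot be attained. Our work bound also adapts to the input: it is proportional to the number of nodes whose key range contains a key of the other tree. When the two key sets are disjoint, this is optimal within the same class of algorithms on every individual input.

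## 1 Introduction

Ordered sets are usually kept in balanced search trees, and their basic bulk operations are union, intersection, and difference. For sets of sizes $m\le n$, these take $\Theta(m\log(n/m))$ comparisons in the worst case [7]. Throughout the paper, a logarithm in a cost bound is taken to be at least 1.

In the parallel setting, set operations are commonly built from *join*, which concatenates trees, and its inverse, *split*. Blelloch and Reid-Miller [6] took this approach for treaps, and Blelloch, Ferizovic, and Sun [3] extended it to other balancing schemes. Optimal work with $O(\log n)$ span is known for $(a,b)$-trees on the PRAM [1] and for binary trees with binary forking [4]. These bounds do not improve as the block size grows.

Goodrich, Gu, Kitagawa, and Sun [11] proposed the Fork-Join I/O Model, which counts block transfers in total (*I/O work*) and along the critical path (*I/O span*). Their main theorem gives set operations on B-trees in $O(m\log_B(n/m))$ I/O work and $O(\log_B m\cdot\log_2\log_B n+\log_B n)$ I/O span. As further goals they name $O(\log_B n)$ span and $O(\frac mB\log_B(n/m))$ work. The later PaB-tree [12] makes batch updates on B$^+$-trees fast in practice, but does not improve these bounds. To our knowledge they remain the best known in this model.

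There are two obstacles. The first is to find how the trees interleave. Searching for individual keys spends an I/O on a single key, which wastes a factor of $B$ when the trees have similar sizes. The second is to rebalance the result. Joining $B$ trees at a time takes about $\log_B m$ rounds, so any non-constant cost per round multiplies the span.

### Our Results

Call a node of either tree *contested* if its key range contains a key of the other tree, and let $Q$ be the number of contested nodes. Let $r\le 2m$ be the number of times the sorted order of all keys passes from one tree to the other. Section 2 gives the exact definitions, including the treatment of equal keys.

**Theorem 1 (Parallel Set Operations on B-trees).** *Let two B-trees have sizes $m$ and $n$, in either order, with $1\le m\le n$. In the Fork-Join I/O Model, a deterministic algorithm returns a B-tree for their union, intersection, or difference in $O(Q)$ I/O work and $O(\log_B n)$ I/O span. Moreover,*
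$$Q=O\left(\min\left\{\left\lceil \frac nB\right\rceil,\ m\log_B\frac nm\right\}\right),$$
*and this bound remains true with $r$ in place of $m$.*

The algorithm uses no atomic instructions and no subtree sizes. It leaves its inputs unchanged and shares subtrees with them. As in [11], concurrent threads may write different words of one block.

Compared with [11], the span loses its doubly logarithmic factor. The work bound is never larger, and it is smaller by a factor of $\Theta(B)$ when $m=\Theta(n)$ and $n\ge B$. It is only $O(\log_B n)$ when $r$ is constant.

The matching lower bounds are for *pointer-based* algorithms. Such an algorithm reaches an input node only through its parent, and nodes store only keys, child pointers, and possibly sizes and heights.

**Theorem 2 (Lower Bounds).** *Consider a pointer-based algorithm for union, intersection, or difference that is correct with probability at least $2/3$ on every input. On every pair of nonempty B-trees with disjoint key sets, its expected I/O work is at least $Q/3$ and its expected I/O span is $\Omega(\log_B n)$. For all $1\le m\le n$, some such pair has $Q=\Omega(\min\{\lceil n/B\rceil,\ m\log_B(n/m)\})$.*

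For $n\ge mB$, this lower bound exceeds the work goal of [11] by a factor of $\Omega(B)$.

Theorem 1 rests on two primitives, each called once. **Interleave** explores the two trees simultaneously and cuts them into a sorted sequence of keys and untouched subtrees. A new **Multi-Join** assembles such a sequence into a B-tree. It first computes how many nodes each part of the output needs and then writes all levels at once, so there are no rounds of rebalancing. Appendix A discusses related work and the earlier ideas we use.

## 2 Preliminaries

**B-trees.** Let $B\ge2$, $a=\lfloor B/2\rfloor+1$, and $b=B+1$, so that $b\ge 2a-1$. A B-tree is either empty, with height 0, or a node with $j$ subtrees of equal height separated by $j-1$ keys in search order. We require $2\le j\le b$ at the root and $a\le j\le b$ elsewhere. This is the definition of [11], except that we round $B/2$ down and allow a root with one key. Both conventions are needed to store $B+1$ keys.

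A *leaf* is a node of height 1. A tree is *proper* if it is empty or its root has at least $a$ children. Thus every subtree below a root is proper. A tree with $n$ keys has $n+1$ empty subtrees, so it has at most $(n+1)/a^i$ non-root nodes of height $i$, and its height is $\Theta(\log_B n)$. We write $h(\cdot)$ for height. Roots have depth 1. The height and depth of a key are those of its node.

**Contested Nodes.** Color the keys of $T_1$ *red* and those of $T_2$ *blue*. A key in both trees has two copies, and we order the red copy immediately before the blue one. All colored keys are then distinct.

The *range* $I(u)$ of a subtree $u$, or of its root, is the open interval between the nearest keys on its left and right in its proper ancestors. A missing endpoint is infinite. A node $u$ is *contested* if $I(u)$ contains a key of the other color. A *switch* in a sorted sequence is a pair of adjacent keys of different colors. The parameter $r$ is the number of switches in the sequence of all keys.

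**Lemma 3.** *We have $Q\ge h(T_1)+h(T_2)$ and $Q=O(\lceil n/B\rceil)$. Also $Q=O(\rho\log_B(n/\rho))$ for every $\rho\ge r$.*

*Proof.* The search path of any key in the other tree has a contested node at every height, which gives the first claim. Each tree has at most $1+n/(a-1)$ nodes, which gives the second.

The range of a contested node contains keys of both colors, and hence a switch. Nodes of equal height in one tree have disjoint ranges, so at most $r$ of them are contested. Put $i_0=\max\{1,\lceil\log_a((n+1)/\rho)\rceil\}$. Each tree has at most $\rho i_0$ contested nodes of height at most $i_0$. It has at most $1+\sum_{j\ge1}\rho/a^j\le1+\rho$ nodes of greater height. ∎

**Sequences of Trees.** An *item* is a pair $(k,t)$ of a key and a pointer to a possibly empty B-tree, stored with its height. A sequence $(k_1,t_1),\dots,(k_d,t_d)$ is *sorted* if the $k_i$ increase and the keys of $t_i$ lie between $k_i$ and $k_{i+1}$, where $k_{d+1}=\infty$. Its *variation* is
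$$\Delta=\sum_{i<d}|h(t_i)-h(t_{i+1})|.$$
Suppose the root of $t$ has children $c_0,\dots,c_j$ and keys $x_1,\dots,x_j$. To *expand* $(k,t)$ is to replace it by $(k,c_0),(x_1,c_1),\dots,(x_j,c_j)$.

**Fact 4.** *Deleting an item does not increase the variation. Expanding an item increases it by at most 2.*

The first part is the triangle inequality. The second holds because all new items have height $h(t)-1$.

## 3 The Fork-Join I/O Model

In the model of [11], threads share a memory divided into blocks of $B$ words, and accessing a block costs one I/O. A B-tree node occupies $O(1)$ blocks. A thread may fork up to $B$ children and wait for them, passing $O(1)$ words to and from each. Computation on private memory is free. From here on, *work* and *span* mean I/O work and I/O span.

We charge $j$ work and unit span for a fork of $j$ threads. By nesting forks, a parallel loop over $p$ indices has $O(p)$ work and $O(\log_B p)$ span of overhead. In particular, a thread can fetch $p\le B$ scattered words in $O(p)$ work and $O(1)$ span. This is the **Gather** primitive of [11].

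Our threads use $O(1)$ blocks of private memory, where [11] allows $O(\log n)$. Concurrent reads are permitted. Concurrent threads may write different words of the same block, as they do in the fusing step of [11, Section 4.3.1]. No word is written by one of our threads while a concurrent thread uses it. As in [4], one instruction allocates a contiguous area of memory. We do not assume that this area is initialized.

We use the following routine tools, proved in Appendix D. A *record* has $O(1)$ words.

**Lemma 5 (Array Primitives).** *On an array of $L$ records, prefix sums, maximum, and filtering or rewriting each record according to itself and its neighbors take $O(1+L/B)$ work and $O(\log_B L)$ span. Given an array describing $K$ array segments of total length $L$, concatenating them takes $O(1+K+L/B)$ work and $O(\log_B(K+L))$ span.*

## 4 Parallel Primitives on B-Trees

### 4.1 Interleave

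We first describe a process that runs in synchronous rounds. The algorithm simulates it without global synchronization.

#### 4.1.1 The Opening Process

Add a red sentinel $\bot$ below all keys and a blue sentinel $\top$ above all keys. Regard them as keys of imaginary parents of the two roots, with depth 0 and infinite height. The roots then have ranges $(\bot,\infty)$ and $(-\infty,\top)$. Let $Q'$ count the nodes whose range contains a key of the other color, sentinels included. The sentinels affect only one spine of each tree, so $Q'\le Q+h(T_1)+h(T_2)\le2Q$.

The process *opens* nodes from the top down. The sentinels and the keys of open nodes are *visible*. A *frontier subtree* is a maximal subtree with no open node, and it may be empty. Initially no node is open. Each round applies the following rule.

> Open the root of every nonempty frontier subtree whose range contains a key of the other color that was visible at the start of the round.

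**Lemma 6.** *The process opens exactly the $Q'$ nodes counted above, and does so within $h(T_1)+h(T_2)$ rounds.*

*Proof.* The rule opens no other node. Suppose $I(u)$ contains a key $y$ of the other color. We show by induction on $\sigma=\mathrm{depth}(u)+\mathrm{depth}(y)$ that $u$ is open after round $\sigma$. We may assume that $y$ has minimum depth among such keys.

If $u$ is not a root, its parent is open after round $\sigma-1$ by induction. It remains to show that $y$ is visible by then. This is clear for a sentinel, so let $y$ belong to a node $v$.

Some endpoint $z$ of $I(v)$ is a key of smaller depth than $y$. By minimality $z\notin I(u)$, so an endpoint $x$ of $I(u)$ lies strictly between $y$ and $z$. Then $x\in I(v)$ and $\mathrm{depth}(x)<\mathrm{depth}(u)$. By induction, $v$ is open after round $\sigma-1$. ∎

We store each visible key as a record with its color, its height, and the two child pointers beside it in its node. These records determine the frontier.

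**Fact 7.** *Let $x<x'$ be consecutive among the visible keys of one color. The frontier subtree with range $(x,x')$ is the child to the right of $x$ if $h(x)\le h(x')$, and the child to the left of $x'$ otherwise. Its height is $\min\{h(x),h(x')\}-1$. If $h(x)=h(x')$, the two keys lie in the same node.*

This holds because the parent of that subtree contains one of the two keys, and the other lies in the same node or in an ancestor.

#### 4.1.2 Cells

A *cell* is a stretch $XY$ of consecutive visible keys with two properties:

- $X$ and $Y$ are nonempty, $X$ has one color, and $Y$ has the other.
- Heights are non-increasing along $X$ and non-decreasing along $Y$.

A cell contains exactly one switch. Let $u$ be the frontier subtree of the color of $X$ whose range contains $Y$. Let $v$ be the frontier subtree of the color of $Y$ whose range contains $X$. We call these the *subtrees of the cell*.

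Any other frontier subtree that meets the interior of the cell lies between two consecutive visible keys, so the next round does not open it. Hence the new visible keys in the cell come from the roots of $u$ and $v$. Let $U$ and $V$ be the keys of these roots that lie between the ends of the cell. If $u$ and $v$ are both empty, the cell never changes again.

After the round, the visible keys in the cell form the sorted merge of $XU$ and $VY$. The last key of $X$ is an endpoint of $I(u)$, so the keys of $U$ are lower than all keys of $X$. Likewise, the keys of $V$ are lower than all keys of $Y$.

The merge starts in $X$ and ends in $Y$. Its maximal runs of one color are therefore
$$X_1,Y_1,X_2,Y_2,\dots,X_j,Y_j,$$
where each $X_i$ is a stretch of $XU$ and each $Y_i$ is a stretch of $VY$. Inserting a key adds at most two runs, so $j\le|U|+|V|+1=O(B)$. We replace the cell by these *subcells*:

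- $X_iY_i$, for $1\le i\le j$;
- the last key of $Y_i$ followed by the first key of $X_{i+1}$, for $1\le i<j$.

Each subcell satisfies the definition of a cell. Start from the single cell $\bot\top$. After every round, the cells cover the visible keys and neighboring cells share one key. Thus every pair of consecutive visible keys lies in exactly one cell.

#### 4.1.3 Algorithm Description

By Fact 7, the keys of one height in $X$ come from a single node. We call them a *chunk* and store them in $O(1)$ blocks. We keep $X$ as a doubly linked list of chunks, and likewise $Y$. A list can have $\Theta(\log_B n)$ chunks, so we cannot afford to read all of it in each round.

One recursive call simulates one round on one cell. We first find the heights of the two trees by walking down a spine of each. The first call then receives the cell $\bot\top$ with $u=T_1$ and $v=T_2$. A call whose two subtrees are empty is *terminal*: it copies its lists into an array and outputs that array. Every other call performs three steps.

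**Step 1: Peeling.** Read the roots of $u$ and $v$, where nonempty, to obtain $U$ and $V$. While the remaining list of $X$ is nonempty and some key of $V$ lies between its first and last keys, detach its first and last chunks. What remains, if anything, is the *core* of $X$. Peel $Y$ against $U$ in the same way.

**Step 2: Merging.** No key of the other color falls inside a core. We therefore represent a core by a single record, holding its first and last keys and pointers to its end chunks. Sequentially merge $U$, $V$, the detached chunks, and the core records into a new array $M$.

Scan $M$ to find the $O(B)$ subcells and their subtrees. For the subtrees we need, for each run, the frontier subtree of the other color whose range contains it. If $Y_i$ lies after the last key of $X$, this is a child of $u$, or $u$ itself if $u$ is empty. Otherwise $Y_i$ lies between two consecutive keys of $X$, and Fact 7 applies. The runs $X_i$ are symmetric.

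**Step 3: Recursing.** Each core belongs to one subcell $X_iY_i$. A subcell is *live* if it has a nonempty subtree or a core. Fork one thread for each live subcell. This thread reads its part of $M$, packs the keys into new chunks, links them to its cores if it has any, and makes the recursive call. A two-key subcell next to a core takes a copy of the end key it needs.

The records of $M$ outside all live subcells are the output of the current call. They form at most one more segment than there are live subcells.

**Collecting the Output.** When the recursion ends, concatenate all output segments in key order and remove the repeated records at shared ends of cells. This yields all visible keys $\bot=z_1<\dots<z_{d+1}=\top$. If $z_i$ and $z_{i+1}$ have the same color, let $g_i$ be the subtree given by Fact 7. Otherwise let $g_i$ be empty. Return $(z_1,g_1),\dots,(z_d,g_d)$.

**Theorem 8 (Interleave Analysis).** *Interleave takes $O(Q)$ work and $O(\log_B n)$ span. It returns a sorted sequence of $d=O(BQ)$ items with variation $O(Q)$. Each $g_i$ is proper and contains exactly the keys of $T_1$ and $T_2$ between $z_i$ and $z_{i+1}$. A nonempty $g_i$ has the same color as both $z_i$ and $z_{i+1}$.*

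We prove this in Appendix B. Peeling from both ends matters for both costs. A long peel leaves every subcell with a much shorter list, which bounds the span. It also reveals a key that falls in a tall unopened subtree, and the search path of that key pays for the work.

### 4.2 Multi-Join

Multi-Join receives an array holding a sorted sequence $(k_1,t_1),\dots,(k_d,t_d)$ of items with proper trees. The key $k_1$ is a dummy. The output is a B-tree containing all the other keys. If $d=1$ we return $t_1$, so assume $d\ge2$.

#### 4.2.1 Algorithm Description

**Step 1: Expanding Spines.** In each $t_i$ with $i>1$, expand the nodes on the left spine that are taller than $t_{i-1}$. In each $t_i$ with $i<d$, expand the nodes on the right spine that are taller than $t_{i+1}$. At most $\Delta$ nodes are expanded. The new sequence has $d'\le d+b\Delta$ items and variation at most $3\Delta$. The remaining steps work on this sequence.

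**Step 2: Grouping.** Let $h=\max_i h(t_i)$ and $\lambda=h+\lceil\log_a d'\rceil$. We define two kinds of *groups* of level $\ell$:

- An *$\ell$-plateau* is a maximal nonempty stretch of items of height exactly $\ell$.
- An *$\ell$-valley*, for $1\le\ell\le\lambda$, is a maximal nonempty stretch of items of height less than $\ell$.

Every $\ell$-valley is partitioned into groups of level $\ell-1$, which we call its *parts*. A valley is *whole* if it is the entire sequence. The only group of level $\lambda$ is a whole valley. Valleys of different levels count as different groups even when they contain the same items.

**Step 3: Counting.** A group $G$ of level $\ell$ will supply $q(G)$ trees of height $\ell$. For a plateau, $q(G)$ is its number of items. For a valley $R$, put
$$c(R)=\sum_{G\text{ a part of }R}q(G),\qquad q(R)=\max\{1,\lfloor c(R)/a\rfloor\}.$$
Compute all these numbers, as described in Appendix C. Let $R^*$ be the whole valley of lowest level with $q=1$, and discard the groups of higher level.

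**Step 4: Writing the Nodes.** For each valley $R$, divide the $c(R)$ trees supplied by its parts, in order, among $q(R)$ new nodes. Each node except the last gets $a$ children, and the last gets the rest. The counts let us assign all addresses in advance, so the new nodes of all levels are written in parallel. A child that is an item arrives with its key. The key of a child that is a new node is left blank.

**Step 5: Filling in Separators.** Traverse the new nodes recursively from the single node of $R^*$. A node forks a thread for each new child and fills that child's blank with the key the thread returns. It then removes its own first key and returns it to its parent. The root returns $k_1$, which is discarded.

#### 4.2.2 Correctness

Step 1 ensures that no valley has to borrow from a neighbor.

**Lemma 9.** *Every valley $R$ that is not whole has $c(R)\ge a$.*

*Proof.* The items descending from an expanded node of height $\ell$ are consecutive and have height less than $\ell$. They therefore lie in one $\ell$-valley. For an $\ell$-valley $R$, let $e(R)$ count the expanded nodes of height $\ell$ whose items lie in $R$.

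We first show by induction on $\ell$ that every valley satisfies $c(R)\ge a\,e(R)$. The input trees are proper, so these $e(R)$ nodes have at least $a\,e(R)$ children. Each child is either an item in a plateau part of $R$, or an expanded node counted by $e(R')$ for a valley part $R'$. By induction $q(R')\ge\lfloor c(R')/a\rfloor\ge e(R')$. Summing over the parts gives the claim.

Now suppose $R$ is not whole. An end item of $R$, coming from some $t_i$, is adjacent to an item of height at least $\ell$. If $h(t_i)<\ell$, that adjacent item comes from a neighboring tree and lies on the spine facing $t_i$. Step 1 would have expanded it, a contradiction. Hence $h(t_i)\ge\ell$, and the end item has an expanded ancestor of height $\ell$. So $e(R)\ge1$. ∎

**Lemma 10.** *The valley $R^*$ exists, and Multi-Join returns a valid B-tree with the required keys.*

*Proof.* By induction, $q(G)$ is at most the number of items in $G$. So the whole valley of level $h+1$ has $c\le d'$, and the whole valley of level $h+j$ has $q\le\max\{1,d'/a^j\}$. At level $\lambda$ this equals 1, so $R^*$ exists.

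Since $q(R^*)=1$, we have $c(R^*)\le2a-1\le b$. We also have $c(R^*)\ge2$. This is clear if $R^*$ has at least two parts. If it has one, that part is a plateau of $d'\ge2$ items or a whole valley with $q\ge2$.

Every other remaining valley has $c\ge a$, either by Lemma 9 or because it is whole and has $q\ge2$. Its nodes therefore receive between $a$ and $2a-1$ children. All reused trees are proper, and the children of a node built for an $\ell$-valley all have height $\ell-1$.

Finally, in Step 5 each new node returns the key of the first item below it. This key is smaller than all keys that remain below the node and larger than all earlier keys. It is thus a valid separator. Every item key other than $k_1$ is stored exactly once. ∎

**Theorem 11 (Multi-Join Cost).** *A sorted sequence of $d$ items with proper trees, variation $\Delta$, and $n$ keys in total can be joined in $O(d/B+\Delta+\log_B n)$ work and $O(\log_B n)$ span.*

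We prove this in Appendix C. To join $d$ arbitrary B-trees, first find their heights and expand their roots. The cost is then $O(d\log_B n)$ work and $O(\log_B n)$ span. The Multi-Join of [11] has the same work bound and span $O(\log_B d\cdot\log_2\log_B n+\log_B n)$.

## 5 Union, Intersection, and Difference

### 5.1 Algorithm Description

Consider a key that belongs to both trees. Its two copies are adjacent and have different colors. By Theorem 8, neither lies in any $g_i$. They therefore appear as $z_i$ and $z_{i+1}$ for some $i$, with $g_i$ empty. We call the item $(z_i,g_i)$ of the red copy *matched*. It is recognized by looking at the next item.

**Algorithm 1: Set-Operation$(T_1,T_2)$**

1. Compute $S\gets\text{Interleave}(T_1,T_2)$.
2. Filter $S$ according to the operation.
   - For $T_1\cup T_2$, delete the matched items.
   - For $T_1\cap T_2$, keep the matched items and the first item, making the tree of the first item empty.
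   - For $T_1\setminus T_2$, keep the unmatched items with a red key, including the first item.
3. Return $\text{Multi-Join}(S)$.

The union filter removes one copy of each common key and nothing else. The intersection filter keeps exactly those copies. For the difference, the tree of an item is empty or has the color of its key, and it contains no common key. So the filter keeps exactly the red keys that are not common. In all three cases $\bot$ serves as the dummy key.

### 5.2 Cost Analysis

*Proof of Theorem 1.* By Theorem 8, line 1 takes $O(Q)$ work and $O(\log_B n)$ span. It produces $O(BQ)$ items, and never more than $2n+1$. By Lemma 5, line 2 fits within the same bounds.

The filtered sequence is sorted and its trees are proper. Its variation is $O(Q)$ by Fact 4, and is zero for intersection. By Theorem 11, line 3 takes $O(Q+\log_B n)$ work and $O(\log_B n)$ span.

Lemma 3 gives $\log_B n=O(Q)$. With $\rho=2m$ and $\rho=r$, it also gives the stated bounds on $Q$. ∎

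## 6 Lower Bounds

We assume that each node occupies blocks of its own. It stores its keys, its child pointers, and possibly information about the shape of the tree, such as sizes and heights. A *pointer-based* algorithm starts with the two root pointers and obtains the address of any other input node only by reading its parent. It may compute arbitrarily on keys, use unlimited private memory, and modify its inputs. Algorithm 1 is pointer-based.

**Lemma 12.** *Let $T_1$ and $T_2$ have disjoint key sets. An algorithm as in Theorem 2 accesses each contested node with probability at least $1/3$.*

*Proof.* Let $u$ be contested, and let $y\in I(u)$ be a key of the other tree. Let $x$ be the predecessor or successor of $y$ within the subtree of $u$. Replacing $x$ by $y$ gives a second valid input with the same shape. The two inputs have different answers: the union loses $x$, the intersection gains $y$, and $T_1\setminus T_2$ loses whichever of $x,y$ was in $T_1$.

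Fix a scheduler, and fix random bits for which the algorithm never accesses $u$ on the first input. It then accesses nothing below $u$ and runs identically on the second input. The final memory contents differ only in the slot that held $x$.

If this slot is not part of the output tree, the two outputs are equal, so one is wrong. Otherwise the first output contains $x$, and the second is the first with $x$ replaced by $y$. Again one output is wrong:

- For intersection, the first output should be empty.
- For difference, the second output should not contain $y$.
- For union, a correct first output already contains $y$, so the second contains it twice.

Thus these random bits cause an error on one of the two inputs. The set of such bits has probability at most $2/3$. ∎

*Proof of Theorem 2.* Summing Lemma 12 over the contested nodes gives expected work at least $Q/3$.

The larger tree has a contested leaf. To reach it, the algorithm must read its $\Omega(\log_B n)$ ancestors in order, even with unlimited processors. This happens with probability at least $1/3$, which gives the span bound.

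For the last claim, let $T_1$ be any B-tree on $n$ widely spaced integers, and let $N_i$ be its number of nodes of height $i$. If $N_1<m$, choose the keys of $T_2$ so that the range of every leaf of $T_1$ contains one. Then $Q\ge N_1\ge\lceil(n+1)/b\rceil=\Omega(\lceil n/B\rceil)$.

Otherwise let $i\ge1$ be largest with $N_i\ge m$, and put one key of $T_2$ in the range of each of $m$ nodes of height $i$. Their search paths are disjoint from those nodes down, so $Q\ge mi$. By maximality $N_i\le bm$, and hence $n+1\le N_ib^i\le mb^{i+1}$. Therefore $i=\Omega(\log_B(n/m))$. ∎

The work goal of [11] fails for union even without the pointer restriction. Take $n=mB$ with $B\ge4$, so that $T_1$ has at least $m/2$ leaves. Place a key of $T_2$ between two keys in each of $\lceil m/2\rceil$ leaves. None of these leaves can appear unchanged in the output. Their $\Omega(mB)$ keys must lie in nodes that the algorithm writes, which costs $\Omega(m)$ I/Os rather than $O(m/B)$.

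## 7 Conclusion

We have shown that set operations on B-trees take $O(\log_B n)$ I/O span and $O(\min\{\lceil n/B\rceil,\ m\log_B(n/m)\})$ I/O work, and that both bounds are tight for pointer-based algorithms. For disjoint key sets, the algorithm is optimal in this class on every input.

When the sets share keys, the $O(Q)$ bound and worst-case optimality still hold, but we do not claim optimality on every input. Our tie-breaking rule follows a common key down to the leaves, which a union can sometimes avoid. Removing this overhead is a natural next question. Another is to extend the bounds to many input trees.

## References

[1] Y. Akhremtsev and P. Sanders. Fast parallel operations on search trees. *HiPC*, 2016. arXiv:1510.05433.

[2] I. Bar-On and U. Vishkin. Optimal parallel generation of a computation tree form. *ACM TOPLAS* 7(2), 1985.

[3] G. E. Blelloch, D. Ferizovic, and Y. Sun. Just join for parallel ordered sets. *SPAA*, 2016.

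[4] G. E. Blelloch, J. T. Fineman, Y. Gu, and Y. Sun. Optimal parallel algorithms in the binary-forking model. *SPAA*, 2020. arXiv:1903.04650.

[5] G. E. Blelloch and M. Reid-Miller. Pipelining with futures. *SPAA*, 1997.

[6] G. E. Blelloch and M. Reid-Miller. Fast set operations using treaps. *SPAA*, 1998.

[7] M. R. Brown and R. E. Tarjan. A fast merging algorithm. *Journal of the ACM* 26(2), 1979.

[8] S. Carlsson, C. Levcopoulos, and O. Petersson. Sublinear merging and natural mergesort. *Algorithmica* 9(6), 1993.

[9] Q. De Man and L. Dhulipala. Fast and theoretically-efficient batch-parallel link-cut trees, Euler tour trees, and treaps. arXiv:2609.14746, 2026.

[10] E. D. Demaine, A. López-Ortiz, and J. I. Munro. Adaptive set intersections, unions, and differences. *SODA*, 2000.

[11] M. T. Goodrich, Y. Gu, R. Kitagawa, and Y. Sun. Parallel joinable B-trees in the Fork-Join I/O Model. *ISAAC*, 2025. arXiv:2510.20053.

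[12] Z. Men, Y. Gu, Y. Sun, and H. Xu. PaB-tree: Parallel B$^+$-tree with batch updates. arXiv:2611.09172, 2026.

[13] W. Paul, U. Vishkin, and H. Wagener. Parallel dictionaries on 2-3 trees. *ICALP*, 1983.

## Appendix A. Related Work

The closest work is [11], which supplies the model, the problem, and the use of a multi-way join on B-trees. Its algorithm combines the square-root recursion of [4] with the spine pointers of [1]. We use neither technique. Akhremtsev and Sanders [1] join many $(a,b)$-trees in logarithmic time on a synchronous CREW PRAM, without an I/O analysis.

Among later results, Men, Gu, Sun, and Xu [12] apply an unsorted batch of $m$ updates to a B$^+$-tree with binary forking. Insertion takes $O(m\log_B(m+n))$ I/Os and $O(\log n\log(m+B))$ span. Deletion takes $O(m\log_B n)$ amortized I/Os and $O(\log^2 n\log(m+B))$ span. De Man and Dhulipala [9] obtain batch operations on treaps with optimal expected work and $O(\log n)$ span with high probability. The spans in these two papers count instructions rather than I/Os.

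Costs that depend on how two sets interleave were studied sequentially in [8, 10], and $Q$ is a block-level measure of this kind. The counting in Lemma 3 is the usual bound on a union of search paths, as in [7, 12]. Sequentially, $O(\lceil n/B\rceil)$ I/Os are easy to obtain by merging and rebuilding. Our contribution is to achieve $O(Q)$ work together with optimal span.

Several ingredients have precedents:

- Pipelining on search trees goes back to [13]. Blelloch and Reid-Miller [5] use futures to merge two trees in time proportional to the sum of their heights. Lemma 6 is a bound of the same type, which we realize with nested forks alone.
- Scanning a list from both ends, so as to pay only for the shorter side, is a standard device.
- Cutting an oversized list of children into valid nodes appears in Divide-Node [11] and Promote [12]. The latter also pairs each subtree with a leading key.
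- Appendix C uses the standard parallel counting sort. It processes a bracket string in short sequential slices, as is done in parallel bracket matching [2].

## Appendix B. Interleave: Cost Analysis

A call at recursion depth $t\ge1$ simulates round $t$. For a non-terminal call, let $s_X$ and $s_Y$ be the numbers of peeling iterations on its two lists, and let $s=s_X+s_Y$.

**Lemma 13.** *Consider a non-terminal call with $p$ live subcells. Excluding the recursive calls, Steps 1–3 take $O(1+s+p)$ work and $O(1+s)$ span.*

*Proof.* Apart from at most two core records, $M$ is made from at most $2s+2$ chunks, counting $U$ and $V$. So Steps 1 and 2 take $O(1+s)$ I/Os. The $O(B)$ subcell descriptions fit in private memory. Since $p=O(B)$, nested forks create the threads in $O(p)$ work and $O(1)$ span.

Each thread spends $O(1)$ I/Os, plus $O(1)$ for each chunk it creates. It creates at most $2s+O(1)$ chunks, which gives the span bound. Each of its two lists is a stretch of $XU$ or of $VY$, so only the end chunks of that stretch can also contribute to another subcell. The threads therefore create $O(1+s+p)$ chunks in total. ∎

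**Lemma 14.** *There are $O(Q)$ calls, and the recursion depth is at most $h(T_1)+h(T_2)+1$.*

*Proof.* A non-terminal call at depth $t$ has a nonempty subtree $w$ whose root is opened in round $t$. Lemma 6 then bounds the depth.

Charge the call to that root. At the start of round $t$, the visible keys in $I(w)$ form one maximal run, and the switch of the cell is at one of the two ends of this run. Each switch belongs to one cell, so each node is charged at most twice. There are thus at most $2Q'$ non-terminal calls.

A terminal call is made only for a subcell with a core. So each non-terminal call has at most two terminal children. ∎

The next two lemmas use the following consequence of the test that started the last peeling iteration. The symmetric statement holds for $Y$.

> (∗) If $s_X\ge1$, some $y\in V$ lies between consecutive keys $x<x'$ of $X$. At least $s_X-1$ chunks precede the chunk of $x$, and at least $s_X-1$ chunks follow the chunk of $x'$.

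**Lemma 15.** *The sum of $s$ over all calls is $O(Q)$.*

*Proof.* Consider a call for round $t$ with $s_X\ge2$, and take $x,y,x'$ from (∗). Chunk heights strictly decrease along $X$ and are at least 1, so $h(x)\ge h(x')\ge s_X$. The key $x'$ is not a sentinel, since there are keys on both sides of it. By Fact 7, the frontier subtree $w$ between $x$ and $x'$ is a child of the node of $x'$, and $h(w)\ge s_X-1$. Charge $s_X-1$ to the $h(w)$ nodes on the search path of $y$ in $w$, at most one unit to each. Treat $s_Y$ symmetrically.

We show that no node is charged twice. Call a non-root node *late* if it is opened at least two rounds after its parent. The parent of $w$ is open before round $t$. The root of $w$ is not opened in round $t$, because $x$ and $x'$ are consecutive visible keys when that round starts. After round $t$ the key $y$ is visible, so the charged path is opened in rounds $t+1,t+2,\dots$, one node per round. Thus the root of $w$ is late, and no other node on the path is late.

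A charged node therefore determines $w$: its root is the nearest late ancestor, counting the node itself. In turn $w$ determines $t$, the pair $x,x'$, and the unique cell and list containing this pair at the start of round $t$. So each node is charged at most once.

The charges total at most $Q'$. At most 2 per call remains uncharged, and Lemma 14 finishes the proof. ∎

**Lemma 16.** *The sum of $s$ along any root-to-leaf path of the recursion is $O(\log_B n)$.*

*Proof.* Let the lists of a call have $\kappa_X$ and $\kappa_Y$ chunks, and put $\kappa=\kappa_X+\kappa_Y$. If $s_X\ge1$, every run $X_i$ lies on one side of the key $y$ in (∗). It therefore misses at least $s_X-1$ chunks of $X$. Counting $U$, it has at most $\kappa_X-s_X+2$ chunks. This also holds when $s_X=0$, and the symmetric bound holds for each $Y_i$.

A subcell has one list within some $X_i$ and one within some $Y_{i'}$. So its number of chunks $\kappa'$ satisfies
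$$s\le\kappa-\kappa'+4.$$
The first call has $\kappa=2$, and the last call on the path has $s\le\kappa$. Along a path of $D$ calls the sum telescopes to at most $2+4D$. By Lemma 14, $D=O(\log_B n)$. ∎

*Proof of Theorem 8.* By Lemmas 13–16, the non-terminal calls take $O(Q)$ work and $O(\log_B n)$ span. A terminal call copies $O(\log_B n)$ chunks, and each recursion path has at most one such call. Each chunk is copied by at most one terminal call, so this work can be charged to the creation of the chunk. The initial walks take $h(T_1)+h(T_2)\le Q$ node reads.

To collect the output, each call saves the ordered list of its segments and children, which has $O(1+p)$ entries. A bottom-up pass over the recursion tree counts the segments below each call. A top-down pass numbers them and writes their descriptions into an array. Each pass takes $O(1+p)$ work and $O(1)$ span per call.

There are $O(Q)$ segments. A visible key is output at most twice, once from each side of a cell boundary. So the total length is $O(\min\{BQ,n\})$, and Lemma 5 completes the collection within the stated bounds.

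It remains to check the output. When the process stops, every frontier subtree whose range contains a visible key of the other color is empty. Consider the gap between $z_i$ and $z_{i+1}$. The frontier subtree of the color opposite to $z_i$ that covers this gap has $z_i$ in its range, so it is empty. The same holds for the color opposite to $z_{i+1}$. If the two keys differ in color, the gap therefore contains no keys. If they agree, it contains exactly the keys of $g_i$. Both roots are open, so each $g_i$ is proper.

The same argument shows, for $2\le i\le d$, that $g_{i-1}$ and $g_i$ have the heights of the two frontier subtrees beside $z_i$ in its own tree. Hence the variation of the output is the sum of the variations of the two frontiers. These frontiers arise from $T_1$ and $T_2$ by $Q'$ expansions in total. By Fact 4, the variation is at most $2Q'=O(Q)$. ∎

## Appendix C. Multi-Join: Cost Analysis

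Here $n$ counts all keys in the input of Multi-Join, including the dummy. Thus $d'\le n$ and $\lambda=O(\log_B n)$. Write $W=d/B+\Delta+\lambda$, and note that $d'/B=O(W)$.

**Lemma 17.** *Step 1 takes $O(W)$ work and $O(\log_B n)$ span.*

*Proof.* A filter finds the at most $\Delta$ trees that have a node to expand. For each, one thread traverses the expanded nodes in order and writes the resulting items into a new array. These nodes lie on two spines, and each costs $O(1)$ I/Os. We then concatenate the new arrays with the untouched stretches of the input. There are at most $2\Delta+1$ segments, of total length $d'$. ∎

We encode the groups as a string of *tokens*. A plateau is one token holding its first and last index. A valley is an opening bracket, followed by the encodings of its parts, followed by a closing bracket. Each token stores its position in the string and the level of its group.

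Suppose consecutive plateaus have heights $p$ and $p'$. If $p>p'$, the tokens between them are opening brackets of levels $p,p-1,\dots,p'+1$. If $p<p'$, they are closing brackets of levels $p+1,\dots,p'$. The two ends of the sequence behave like plateaus of height $\lambda$. Since the variation is at most $3\Delta$, the string has length $N=O(\Delta+\lambda)$. Also $\Delta\le n\lambda$, so $\log_B N=O(\log_B n)$.

Call a token a *marker* if its position is a multiple of $\lambda$.

**Lemma 18.** *In $O(W)$ work and $O(\log_B n)$ span, we can build the string and a copy of it sorted by level and then by position. Afterwards, given a level $\ell$ and a marker lying in the encoding of a group of level $\ell$, we can find the first and last tokens of that group with $O(1)$ I/Os.*

*Proof.* A filter finds the plateaus, and prefix sums over their height differences give their positions. One thread per plateau writes its token and the at most $\lambda$ brackets before it. One more thread writes the final brackets.

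Cut the string after every marker into *slices* of at most $\lambda$ tokens. One thread per slice counts its tokens of each level and writes the $\lambda+1$ counts into a table, using $O(\lambda)$ I/Os. The table is ordered by level and then by slice, and it has $O(N+\lambda)$ entries. Its prefix sums tell each slice where its tokens of each level belong. A second pass over each slice writes them there.

In the sorted copy, the two brackets of a valley are adjacent, because all tokens between them in the string have lower level. A marker ends a slice, so the prefix sums locate the last token of level $\ell$ at or before it. This token is the required plateau or a bracket of the required valley. In the latter case the other bracket is next to it. ∎

Evaluating $c$ and $q$ one level at a time could take $\Theta(\log_B^2 n)$ span. The next lemma makes the number of levels and the depth of forking add instead of multiply.

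**Lemma 19.** *Given Lemma 18, all values $c(R)$ and $q(R)$ can be computed in $O(N)$ work and $O(\lambda+\log_B N)$ span.*

*Proof.* We define a procedure $\text{Count}(\ell,J)$, where the substring $J$ encodes one or more consecutive groups of level $\ell$. It returns the sum of their values $q$, and it records $c$ and $q$ for every valley encoded within $J$. The first call has $\ell=\lambda$ and the entire string.

If $J$ has no marker, it has fewer than $\lambda$ tokens. We evaluate it from left to right with a stack, using $O(|J|)$ I/Os.

Otherwise let $J$ have $f\ge1$ markers, and take every $\lceil f/B\rceil$-th one as a *pivot*. There are between 1 and $B$ pivots. Using Lemma 18 and Gather, find the groups of level $\ell$ that contain them. Then make the following calls in parallel:

- For each distinct valley $R$ found, call $\text{Count}(\ell-1,\cdot)$ on the tokens between its brackets. This returns $c(R)$, from which we obtain $q(R)$.
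- For each maximal nonempty substring of $J$ outside the groups found, call $\text{Count}(\ell,\cdot)$ on it.

The value $q$ of a plateau is read from its token. After the join, we add the values $q$ of the groups found to the results of the calls of the second kind, and return the sum.

A call of the first kind lowers the level and does not increase the number of markers. A call of the second kind has fewer than $f/B$ markers. So the recursion depth is $O(\lambda+\log_B N)$. A call with markers contributes $O(1)$ span. A call without markers contributes $O(\lambda)$ span, but occurs only at the end of a path. This proves the span bound.

A call with $\pi$ pivots does $O(\pi)$ work and makes at most $2\pi+1$ calls. The calls containing a given marker form a chain. Once the marker is a pivot, the next call in the chain, if any, has a lower level. Each marker is thus a pivot at most $\lambda+1$ times, for a total of at most $(\lambda+1)N/\lambda\le2N$ pivots. The calls without markers have disjoint substrings, so they also take $O(N)$ work in total. ∎

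**Lemma 20.** *Steps 4 and 5 take $O(W)$ work and $O(\log_B n)$ span.*

*Proof.* Let $P$ be the number of new nodes. Each item and each new node is the child of at most one new node, so $\sum_R c(R)\le d'+P$, where the sum is over the remaining valleys. There are at most $N$ of them, and hence
$$P=\sum_R q(R)\le N+\frac{d'+P}{a}.$$
Since $a\ge2$, this gives $P\le2N+2d'/a=O(W)$.

By filtering the sorted tokens, we find $R^*$ and list the remaining groups by level and position. Prefix sums assign $q(R)$ consecutive new node addresses to each valley $R$. We write an array of $P$ items, one for each address, with blank keys.

Each group now supplies one array segment. A plateau supplies its items, and a valley supplies its blank items. Concatenate the segments of all groups other than $R^*$, in the listed order, into an array $Z$. By Lemma 5 this takes $O(N+(d'+P)/B)$ work.

The parts of each valley are consecutive in the list of groups, and these stretches of parts occur in the same order as the valleys themselves. So prefix sums over $c$ locate the portion of $Z$ that belongs to each valley. One thread per new node copies at most $2a-1$ consecutive items from $Z$, using $O(1)$ I/Os. Step 4 thus consists of a constant number of array primitives and parallel loops, with $O(W)$ work in total.

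Step 5 spends $O(1)$ I/Os and one forked thread per new node. The new nodes form a tree of depth at most $\lambda$ and degree $O(B)$. So this step takes $O(P)$ work and $O(\lambda)$ span. ∎

*Proof of Theorem 11.* Lemma 10 gives correctness. Lemmas 17–20 give $O(W)=O(d/B+\Delta+\log_B n)$ work and $O(\log_B n)$ span. ∎

## Appendix D. Array Primitives

*Proof of Lemma 5.* Cut the array into $\lceil L/B\rceil$ pieces of at most $B$ records, and place a balanced $B$-ary tree over the pieces. This tree has $O(1+L/B)$ nodes and depth $O(\log_B L)$.

In an upward pass, each piece returns its total. Each internal node saves the totals of its children in $O(1)$ blocks and returns their sum. In a downward pass, each node passes to each child the sum of everything before that child. Each piece then computes its own prefix sums. The upward pass alone also computes a maximum.

To filter or rewrite, each piece reads its records and their neighbors and counts the records it keeps. The two passes give it an output position. It writes its at most $B$ records there with $O(1)$ I/Os.

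To concatenate, take prefix sums over the $K$ lengths to find the destination of each segment. A segment of length $l$ is then copied by $\lceil l/B\rceil$ threads, each using $O(1)$ I/Os. The two nested loops take $O(1+K+L/B)$ work and $O(\log_B(K+L))$ span. In all cases, concurrent threads write disjoint words. ∎
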